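# Sharp overfitting thresholds for the bootstrap of empirical processes read adaptively through noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bootstrap replicates of an empirical process can stand in for new samples? We answer in total variation, for analyses that evaluate the processes at adaptively chosen bounded functions and read each value with an independent Gaussian error. Reading $k$ functions bounded by one with noise variance $\sigma^2$ costs a budget $q=k/\sigma^2$ per process. No entropy condition is imposed.

Consider Efron's bootstrap, or a centered weighted bootstrap whose possibly data dependent weights have their first three cumulants equal to one and a bounded sixth moment. Then $b$ replicates from a sample of size $n$ cannot be told from $b$ independent experiments if $b^2q^3/n^2\to0$. If this ratio diverges, $b\ge2$ and the sampled law has no atom, every reweighting of the sample fails. Gaussian approximation and independence from the original experiment both have the lower threshold $bq^2\asymp n$.

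Thus these bootstraps estimate the law of every statistic of such an analysis up to $q=o(n^{2/3})$, whereas the central limit theorem stops at $n^{1/2}$. We give applications to testing an auxiliary information and to raking on fixed partitions.

*Keywords:* weighted bootstrap, empirical processes, total variation, adaptive data analysis, raking-ratio.

*MSC Classification:* 62G09, 62G20, 60F05, 60F17.

## Contents

1. Introduction
2. Main results
3. Auxiliary information and raking-ratio results
4. Proofs

## 1 Introduction

### 1.1 The bootstrap as a source of experiments

**Presentation.** Let $X_1,\dots,X_n$ be independent with law $P$ on a measurable space $\mathcal X$. Write $\mathbb P_n$ for their empirical measure, $\alpha_n=\sqrt n(\mathbb P_n-P)$, and $\mathbb G$ for the $P$-Brownian bridge. The bootstrap of Efron [13] produces replicates of $\alpha_n$ that are then used as if they came from new samples. They all rest on the same $n$ points, so enough of them, examined closely enough, must reveal their common origin.

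**Motivation.** Albertus and Berthet [2] call this overfitting and ask how much information $b$ replicates really carry. For a fixed class of functions with small entropy and $b=o(n^{1/5})$, they couple $\alpha_n$ and its replicates with independent bridges. This leaves three questions open.

- At what point do replicates actually stop behaving like experiments?
- Can a better choice of data dependent weights postpone that point?
- What happens if the functions are chosen while looking at the results, which is how overfitting usually arises?

We answer them in total variation, which controls every use of the values read, however discontinuous. This requires that the values be read with finite precision.

### 1.2 Adaptive noisy readings

**Analyses.** A *field* $\mathbf H=(H_j)_{j\in J}$ is a finite family of linear processes indexed by the bounded measurable functions. An *analysis* has an arbitrary finite number $T$ of steps. At step $t$ it chooses an index $j_t$ and a function $f_t$, depending measurably on $y_1,\dots,y_{t-1}$, and reads

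$$y_t=H_{j_t}(f_t)+\zeta_t,$$

where the $\zeta_t$ are standard normal, independent of each other and of $\mathbf H$. The analysis has *budget* $q\ge1$ if, whatever the readings,

$$\sum_{t:\,j_t=j}f_t(x)^2\le q,\qquad x\in\mathcal X,\ j\in J.\tag{1.1}$$

By rescaling, $k$ functions bounded by one and read with noise variance $\sigma^2$ cost $k/\sigma^2$. A whole histogram costs no more than one indicator. The noise may be negligible compared with the sampling error, since $\sigma$ may tend to zero. The analysis may also use $P$, so noisy readings of $\mathbb P_n$ itself are covered.

**The distance.** With $\varphi$ the standard normal density, the transcript $y\in\mathbb R^T$ has density

$$p_{\mathbf H}(y)=\mathbb E\prod_{t=1}^T\varphi\big(y_t-H_{j_t}(f_t)\big),\tag{1.2}$$

where the $(j_t,f_t)$ are frozen at their values at $y$. Only finite dimensional laws enter (1.2), and we take it as the definition for fields with a Gaussian part. Set

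$$d_q(\mathbf H,\mathbf H')=\sup\ \frac12\int|p_{\mathbf H}-p_{\mathbf H'}|\,dy,$$

the supremum being over all analyses with budget $q$. Allowing an independent random seed does not change $d_q$, as conditioning on the seed shows.

### 1.3 Three bootstraps

**The weights.** Given the sample, let $Z_{ij}$, $i\le n$, $j\le b$, be independent, with $Z_{ij}$ drawn from a kernel $P^{(Z|X=X_i)}$. Put $\xi=Z-1$ and $\bar Z_j=n^{-1}\sum_iZ_{ij}$. The *centered* and *self-normalized* replicates are

$$\tilde\alpha^*_{n,j}(f)=\frac1{\sqrt n}\sum_{i=1}^nZ_{ij}\big(f(X_i)-\mathbb P_n(f)\big),\qquad \alpha^*_{n,j}=\tilde\alpha^*_{n,j}/\bar Z_j,$$

with $\alpha^*_{n,j}=0$ if $\bar Z_j=0$. *Efron's* replicates are the empirical processes of $b$ conditionally independent $n$-samples from $\mathbb P_n$.

**Earlier work on the bootstrap.** Weak convergence over Donsker classes is due to Giné and Zinn [16] and to Præstgaard and Wellner [19]. Bücher and Kojadinovic [7] relate it to the joint convergence of finitely many replicates. Couplings over classes of small entropy are given in [2] and recently by Cattaneo, Masini and Underwood [9]. They need no noise, and they neither imply our bounds nor follow from them.

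The gain from matching third moments is classical [18]. It has been quantified in high dimension for maxima [11] and for balls [23]. See also [14] for convex sets and [3] for smooth stable statistics. All these results fix the functions in advance or restrict the statistic.

**Earlier work on total variation and adaptivity.** For Gaussian data, Gaussian multipliers and $d$ fixed coordinates, the uncentered replicates form a product of Gaussian matrices. Li and Woodruff [17] show that it is nearly Gaussian when $bd=o(n)$. Carter [8] compares multinomial and Gaussian experiments, and sample amplification [4] asks a related question about whole samples.

Adaptive noisy queries are studied in [12, 5], where the aim is to bound their error, and in Gaussian models in [20, 22]. The pointwise budget (1.1) comes from privacy accounting [15]. We know of no earlier total variation approximation, Gaussian or bootstrap, that is uniform over adaptive analyses.

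**Organization.** Section 2 states the approximations and their converses. Section 3 treats auxiliary information. Proofs are in Section 4, where the key estimate is Lemma 2.

## 2 Main results

### 2.1 The weights

**Hypothesis (W).** *For some $K<\infty$ and all $x$, we have $\mathbb E(\xi|X=x)=0$, $\mathbb E(\xi^2|X=x)=1$ and $\mathbb E(\xi^6|X=x)\le K$. Define $\delta=\sup_x|\mathbb E(\xi^3|X=x)-1|$.*

Poisson weights have $\delta=0$, and so do the two-point weights of [18], for which $Z=(3\pm\sqrt5)/2$. For Efron's bootstrap we set $\delta=0$.

Unless stated otherwise, $C$ and $c$ depend only on $K$, and are absolute when no weights are involved. In particular $P$ may change with $n$. Let $\boldsymbol\alpha_{n,b}$ denote the empirical processes of $b$ independent $n$-samples from $P$, and let $\mathbf G_b$ denote $b$ independent bridges.

### 2.2 Total variation approximations

**Theorem 2.1.** *Let $\boldsymbol\beta$ consist of $b$ Efron replicates, or of $b$ centered replicates under (W). For all $P$, $n$, $b$ and $q\ge1$,*

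$$d_q(\boldsymbol\beta,\boldsymbol\alpha_{n,b})\le C\left(\sqrt{\frac{bq}n}+\frac{bq^{3/2}}n+\delta\,q\sqrt{\frac bn}\right).$$

*If $\delta=0$, this distance is at most $C(bq^{3/2}/n)^{1/2}$.*

The second result is a central limit theorem for adaptive analyses. It also brings in the original process.

**Theorem 2.2.** *Let $\boldsymbol\beta$ consist of $b$ Efron replicates, or of $b$ centered or self-normalized replicates under (W). For all $P$, $n$, $b$ and $q\ge1$, each of*

$$d_q(\boldsymbol\alpha_{n,b},\mathbf G_b),\qquad d_q\big((\alpha_n,\boldsymbol\beta),\mathbf G_{b+1}\big),\qquad d_q\big((\alpha_n,\boldsymbol\beta),\boldsymbol\alpha_{n,b+1}\big)$$

*is at most $Cq\sqrt{b/n}$.*

### 2.3 Optimality among all weightings

A *weighting* is any field $\boldsymbol\beta$ of the form $\beta_j(f)=\sum_{i\le n}w_{ij}f(X_i)$, $j\le b$. The real weights $w_{ij}$ may depend in any way on the sample, on $P$ and on each other, but not on the analysis. The three bootstraps are weightings.

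**Theorem 2.3.** *Let $P$ have no atom and let $n\to\infty$. Let $b$, $q$ and the weighting $\boldsymbol\beta$ depend on $n$.*

1. *If $bq^{3/2}/n\to\infty$ and $b\ge2$, then $d_q(\boldsymbol\beta,\boldsymbol\alpha_{n,b})\to1$. For the bootstraps of Theorem 2.1 with $\delta=0$, this also holds when $b=1$.*
2. *If $bq^2/n\to\infty$, then $d_q((\alpha_n,\boldsymbol\beta),\boldsymbol\alpha_{n,b+1})\to1$.*
3. *If $bq^2/n\to\infty$, then $d_q(\boldsymbol\alpha_{n,b},\mathbf G_b)\to1$.*

**Comments.** At budget $q$, a sample from a law without atoms is therefore worth the order of $n/q^{3/2}$ experiments. Efron's bootstrap attains this order and no choice of weights improves it.

When $n/q^2\ll b\ll n/q^{3/2}$, the experiments are visibly not Gaussian and the replicates are visibly tied to $\alpha_n$. Yet the replicates by themselves still have the right joint law. We do not determine the limiting distances at the critical orders.

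### 2.4 Estimation of the distribution function

Let $S$ be any real measurable function of the transcript of an analysis of a single process, with budget $q$. Let $F_n$ be its distribution function when the process is $\alpha_n$. Let $F_n^*$ be its distribution function given the sample when the process is a replicate.

**Corollary 1.** *Consider a bootstrap of Theorem 2.1 with $\delta=0$. For every $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $K$, such that*

$$\mathbb P\left(\|F_n^*-F_n\|_\infty>C_\eta\frac{q^{3/4}}{\sqrt n}\right)\le\eta.$$

*If $P$ has no atom and $q/n^{2/3}\to\infty$, there are analyses and statistics for which $\|F_n^*-F_n\|_\infty\to1$ in probability.*

At bounded budget the rate is $n^{-1/2}$, with no smoothness or anti-concentration assumption on $S$.

## 3 Auxiliary information and raking-ratio results

### 3.1 Testing an auxiliary information

A source claims that $P(f)=\pi(f)$ for all $f$ in a class $\mathcal F$ of bounded functions, of arbitrary size. To test the claim, one searches $\mathcal F$ for a discrepancy by any adaptive method. Step $t$ reads

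$$c_t\sqrt n\big(\mathbb P_n(f_t)-\pi(f_t)\big)+\zeta_t,\qquad f_t\in\mathcal F,$$

subject to $\sum_tc_t^2f_t(x)^2\le q$ for all $x$. The search returns a statistic $S$. Rerunning it on a replicate gives $S^*$. Let $\hat p$ be the probability that $S^*\ge S$, given the sample and $S$.

**Corollary 2.** *Use a bootstrap of Theorem 2.1 with $\delta=0$, and let $q=o(n^{2/3})$. If the claim is true, then $\mathbb P(\hat p\le a)\le a+o(1)$, uniformly in $a\in[0,1]$, $P$, $\mathcal F$ and the search.*

The search thus uses the whole sample, and no part of the data is held out for calibration.

### 3.2 Raking the replicates

Fix finite partitions $\mathcal A^{(1)},\dots,\mathcal A^{(N)}$ whose cells have positive probability. Raking a measure $\mu$ towards a measure $\nu$ means applying, for $k=1,\dots,N$ in turn,

$$\mu\longmapsto\sum_{A\in\mathcal A^{(k)}}\frac{\nu(A)}{\mu(A)}\,\mu(\cdot\cap A).$$

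Write $\mathcal R(\mu,\nu)$ for the result, and set it to $\mu$ if a denominator vanishes. Following [1, 2], define

$$\alpha_n^{(N)}=\sqrt n\big(\mathcal R(\mathbb P_n,P)-P\big),\qquad \alpha^{*(N)}_{n,j}=\sqrt n\big(\mathcal R(\mathbb P_n+\alpha^*_{n,j}/\sqrt n,\mathbb P_n)-\mathbb P_n\big).$$

The raked bridge $\mathbb G^{(N)}$ is obtained from $\mathbb G$ by the successive maps $\gamma\mapsto\gamma-\sum_{A\in\mathcal A^{(k)}}P(\cdot|A)\gamma(A)$.

**Theorem 3.1.** *Assume (W) and $0\le Z\le M_Z$. The $d_q$ distance between $(\alpha_n^{(N)},\alpha_{n,1}^{*(N)},\dots,\alpha_{n,b}^{*(N)})$ and $b+1$ independent copies of $\mathbb G^{(N)}$ is at most $Cq\sqrt{b/n}$. Here $C$ depends on $M_Z$, $P$ and the partitions.*

At a fixed budget, any $b=o(n)$ raked replicates therefore behave like independent raked bridges.

## 4 Proofs

Write $\theta=n^{-1/2}$, $\rho=4\sqrt{q/n}$ and $\bar f=f-P(f)$. By (1.1) and Jensen's inequality,

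$$\sum_{t:\,j_t=j}\bar f_t(x)^2\le4q.\tag{4.1}$$

We use the Pinsker, Efron–Stein and Gaussian Poincaré inequalities [6]. We also use hypercontractivity: $\mathbb EY^4\le81(\mathbb EY^2)^2$ for a polynomial $Y$ of degree at most two in independent signs and standard normal variables.

### 4.1 Two properties of $d_q$

**Lemma 1.** *(a) If $\mathbf H$ and $\mathbf H'$ both have independent coordinates, then $d_q(\mathbf H,\mathbf H')\le\sum_jd_q(H_j,H'_j)$.*

*(b) Let $\mathbf H,\mathbf H'$ be families of random signed measures on one probability space, and let $E$ be an event of that space. For each analysis,*

$$\frac12\int|p_{\mathbf H}-p_{\mathbf H'}|\le\mathbb P(E^c)+\frac12\Big(\mathbb E\Big[1_E\sum_t(H_{j_t}-H'_{j_t})(f_t)^2\Big]\Big)^{1/2},$$

*where the analysis on the right is run on $\mathbf H$.*

*Proof.* For (a), change one coordinate at a time. The density (1.2) factorizes over coordinates. An analysis can therefore simulate the readings of the other coordinates with its seed, drawing each from its conditional density.

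For (b), condition on the underlying space. By the chain rule, the Kullback divergence between the transcripts is half the expected sum of squares. Apply the inequalities of Pinsker and Jensen. $\square$

### 4.2 Adding atoms to a Gaussian field

Fix an analysis with budget $q$. For fixed $y$, let $\psi_y(v)=\prod_t\varphi(y_t-v_t)$ for $v\in\mathbb R^T$. Let $\partial_{j,x}$ be the derivative in $v$ along the vector $(1_{j_t=j}\bar f_t(x))_{t\le T}$.

A *symbol* is a function $F$ of variables $z=(z_{kj})_{k\le r,\,j\in J}$. It is a finite sum of products of a polynomial and the Laplace transform of a compactly supported signed measure. For $\mathbf x\in\mathcal X^r$, the operator $F(\partial_{\mathbf x})$ is obtained by substituting $\partial_{j,x_k}$ for $z_{kj}$, with exponentials acting as translations. For $F=\sum_\gamma c_\gamma z^\gamma$, put

$$\|F\|^2=\sum_\gamma c_\gamma^2\,\gamma!\,(16q)^{|\gamma|}.$$

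This Hilbert norm is multiplicative on factors in disjoint variables. The families $F_{\mathbf x}$ used below are measurable, with uniformly bounded degrees, coefficients, supports and masses. This justifies all exchanges of integrals and derivatives.

Fix $s\ge0$ and nonrandom finite signed measures $(h_j)_{j\in J}$. With independent bridges $\mathbb G_j$, set

$$p^F_{\mathbf x}(y)=\mathbb E\,\big[F(\partial_{\mathbf x})\psi_y\big]\Big(\big(h_{j_t}(f_t)+\sqrt s\,\mathbb G_{j_t}(f_t)\big)_{t\le T}\Big).$$

**Lemma 2.** *(a) If $r\le4$, then $\int|p_{\mathbf x}^F|\,dy\le\|F\|$.*

*(b) If $r\le2$ and $F_{\mathbf x}(0)=0$ for all $\mathbf x$, then*

$$\int\Big|\int p_{\mathbf x}^{F_{\mathbf x}}\,dP^r(\mathbf x)\Big|\,dy\le\min\big(1,(sq)^{-1/2}\big)\sup_{\mathbf x}\|F_{\mathbf x}\|.$$

The gain of $q^{-1/2}$ in (b) survives adaptivity, and it is what makes the thresholds sharp.

*Proof.* At Step 1 we whiten the transcript. We prove (a) at Step 2 and (b) at Step 3.

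**Step 1.** The density $p$ obtained for $F=1$ is the Gaussian density with mean $\mathbf h=(h_{j_t}(f_t))_t$ and covariance

$$\Sigma=I+s\big(1_{j_t=j_{t'}}P(\bar f_t\bar f_{t'})\big)_{t,t'},$$

both frozen at $y$. Let $\Sigma=LL^\top$ be the Cholesky factorization. Row $t$ of $L^{-1}$ depends only on $y_1,\dots,y_{t-1}$, and it vanishes at the $t'$ with $j_{t'}\ne j_t$. Put

$$\varepsilon=L^{-1}(y-\mathbf h),\qquad e_t=\sum_{t'\le t}(L^{-1})_{tt'}\bar f_{t'}.$$

Then $p(y)=\prod_t\varphi(\varepsilon_t)/L_{tt}$. Under $p$, each $\varepsilon_t$ is therefore standard normal given the past, and $e_t$ is predictable. All expectations in the rest of this proof are under $p$.

Since $\Sigma\succeq I$, (4.1) gives the first inequality below. Since $L^{-1}(\Sigma-I)L^{-\top}\preceq I$, the functions $\sqrt s\,e_t$ with $j_t=j$ have Gram matrix at most $I$ in $L^2(P)$, which gives the second. For every $y$, $j$, $x$ and $g\in L^2(P)$,

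$$\sum_{t:\,j_t=j}e_t(x)^2\le4q,\qquad s\sum_{t:\,j_t=j}P(ge_t)^2\le P(g^2).\tag{4.2}$$

**Step 2.** Let $\mathbf e_t=(1_{j=j_t}e_t(x_k))_{k,j}$ and define

$$M_t=\sum_{t'\le t}\varepsilon_{t'}\mathbf e_{t'},\qquad V_t=\sum_{t'\le t}\mathbf e_{t'}\mathbf e_{t'}^\top,\qquad \mathcal E_t(u)=\exp\big(\langle u,M_t\rangle-\tfrac12\langle u,V_tu\rangle\big).$$

The symbol $e^{\langle u,z\rangle}$ shifts the mean, and so multiplies $p$ by $\mathcal E_T(u)$. Hence $p^F_{\mathbf x}=p\,\Psi_T^F$, where

$$\Psi_t^F=F(\partial_u)\mathcal E_t(u)\big|_{u=0}$$

is a martingale started at $F(0)$.

The matrix $V_T$ is block diagonal in $j$, and by (4.2) each block has trace at most $4rq$. We spend the unused variance in one extra step, a device also used for privacy filters [21]. With an independent standard normal vector $\varepsilon'$, put

$$M_{T+1}=M_T+(4rqI-V_T)^{1/2}\varepsilon',\qquad V_{T+1}=4rqI.$$

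The martingales extend to time $T+1$. Since $\mathbb E\,\mathcal E_{T+1}(u)=1$ for all $u$, the vector $M_{T+1}$ has law $N(0,4rqI)$. Jensen's inequality and the orthogonality of Hermite polynomials give

$$\mathbb E(\Psi_T^F)^2\le\mathbb E(\Psi_{T+1}^F)^2=\sum_\gamma c_\gamma^2\,\gamma!\,(4rq)^{|\gamma|}.\tag{4.3}$$

This proves (a), and also (b) with the factor $1$.

**Step 3.** Let $s>0$. The martingale $\Phi_t=\int\Psi_t^{F_{\mathbf x}}dP^r$ starts at zero. Write $\Psi_t^{kj}$ for the martingale of the symbol $\partial F_{\mathbf x}/\partial z_{kj}$. Given the past,

$$\frac{\partial\Phi_t}{\partial\varepsilon_t}=\sum_k\int e_t(x_k)\Psi_t^{kj_t}\,dP^r=\mathbb E\Big[\sum_k\int e_t(x_k)\Psi_T^{kj_t}\,dP^r\ \Big|\ y_1,\dots,y_t\Big].$$

Apply the Poincaré inequality to each increment of $\Phi$, then Jensen's inequality. This gives the first inequality in

$$\mathbb E\Phi_T^2\le r\sum_{k,j}\mathbb E\sum_{t:\,j_t=j}\Big(\int e_t(x_k)\Psi_T^{kj}\,dP^r\Big)^2\le\frac rs\sum_{k,j}\int\mathbb E(\Psi_T^{kj})^2\,dP^r.$$

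The second is (4.2) applied for each $y$, which is possible because $\Psi_T^{kj}$ does not depend on $t$. By (4.3) and $|\gamma|\le2^{|\gamma|}$, the right side is at most

$$\frac rs\sup_{\mathbf x}\sum_\gamma c_\gamma(\mathbf x)^2\,\gamma!\,|\gamma|\,(4rq)^{|\gamma|-1}\le\frac1{sq}\sup_{\mathbf x}\|F_{\mathbf x}\|^2.$$

The left side of (b) equals $\mathbb E|\Phi_T|$, so the proof is complete. $\square$

### 4.3 Comparison with an infinitely divisible field

Lemma 2(b) needs a Gaussian component, and neither $\alpha_n$ nor its replicates have one. As in Zhilova [23], we pass through an auxiliary law that has one and matches three moments. Let

$$\mathbb L(f)=\frac{\mathbb G(f)}{\sqrt2}+2\theta\sum_{i\le\Pi}\bar f(X_i'),$$

where $\Pi$ is Poisson with mean $n/8$, the $X_i'$ have law $P$, and all terms are independent. Let $\mathbf L_b$ denote $b$ independent copies. The exponents of $\mathbb G$ and $\mathbb L$ are

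$$\chi_{\mathbb G}(z)=\frac{z^2}2,\qquad\chi_{\mathbb L}(z)=\frac{z^2}4+\frac{e^{2z}-1-2z}8=\frac{z^2}2+\frac{z^3}6+O(z^4).$$

**Proposition 1.** *Let $q\le n$. Let $(X_i,\eta_i)$ be i.i.d., with $X_i\sim P$ and $\eta_i\in\mathbb R^J$ bounded. Put*

$$H_j(f)=\theta\sum_{i\le n}\eta_{ij}\bar f(X_i),\qquad A_x(z)=\mathbb E\big(e^{\theta\langle\eta,z\rangle}\,\big|\,X=x\big)-1.$$

*Let $\mathbf H'$ consist of independent copies of $\mathbb G$, or of $\mathbb L$, and let $B(z)=\sum_j\chi(\theta z_j)$ with the corresponding exponent $\chi$. For every linear form $\ell$,*

$$d_q(\mathbf H,\mathbf H')\le\frac{Cn}{\sqrt q}\Big(\sup_x\|A_x-B-\ell\|+\|B\|^2\Big).$$

*The same bound holds if the number of terms in $\mathbf H$ is an independent Poisson variable with mean $n$.*

*Proof.* We use Lindeberg's method in operator form. For fixed $y$, define

$$\mathsf A=\int A_x(\partial_x)\,dP(x),\qquad \mathsf B=\int B(\partial_x)\,dP(x).$$

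Note that $\int\ell(\partial_x)\,dP(x)=0$, because $P(\bar f_t)=0$. The operator $I+\mathsf A$ adds one summand of $\mathbf H$. The operator $\mathsf B$ generates a Lévy process in $\mathbb R^T$, whose Gaussian part at time $\tau$ is $(\sqrt s\,\mathbb G_{j_t}(f_t))_t$ with $s\ge\tau/2n$. These operators commute, and

$$p_{\mathbf H}(y)=(I+\mathsf A)^n\psi_y(0),\qquad p_{\mathbf H'}(y)=e^{n\mathsf B}\psi_y(0).$$

By telescoping and Taylor's formula,

$$(I+\mathsf A)^n-e^{n\mathsf B}=\sum_{k=0}^{n-1}(I+\mathsf A)^{n-1-k}\Big[(\mathsf A-\mathsf B)e^{k\mathsf B}-\int_0^1(1-\tau)\mathsf B^2e^{(k+\tau)\mathsf B}\,d\tau\Big].$$

In each term, condition on the remaining summands of $\mathbf H$ and on the jumps of the Lévy process. Together they form signed measures $(h_j)$ whose law does not depend on $y$.

Lemma 2(b) then applies to $A_x-B-\ell$ with $r=1$, and to $B(z_{1\cdot})B(z_{2\cdot})$ with $r=2$. The latter symbol has norm $\|B\|^2$. We conclude with

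$$\sum_{k=0}^{n-1}\min\big(1,\sqrt{2n/(kq)}\big)\le\frac{4n}{\sqrt q}.$$

In the Poisson case, use instead $e^{n\mathsf A}-e^{n\mathsf B}=\int_0^ne^{(n-\tau)\mathsf A}(\mathsf A-\mathsf B)e^{\tau\mathsf B}\,d\tau$. $\square$

### 4.4 Replicates centered at $P$

Assume (W) and $\lambda:=bq^{3/2}/n\le1/16$, so that $\rho\le1$ and $b\rho^2\le1$. Truncate the weights by setting $\xi'_{ij}=\xi_{ij}1_{|\xi_{ij}|\le1/\rho}$. The event $E_0$ that no weight is changed satisfies

$$\mathbb P(E_0^c)\le Knb\rho^6\le C\lambda.\tag{4.4}$$

Define $S_j(f)=\theta\sum_i\xi'_{ij}\bar f(X_i)$ and $S_0=\alpha_n$. Let $\mathbf S=(S_1,\dots,S_b)$ and $\mathbf S^0=(S_0,\mathbf S)$.

**Proposition 2.** *We have*

$$d_q(\mathbf S,\mathbf L_b)\le C\lambda+C\delta q\sqrt{b/n},\qquad d_q(\boldsymbol\alpha_{n,b},\mathbf L_b)\le C\lambda,\qquad d_q(\mathbf S^0,\mathbf G_{b+1})\le Cq\sqrt{b/n}.$$

*Proof.* Let $m_k$ and $m_k'$ be the moments of $\xi$ and $\xi'$ given $X=x$. Then

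$$|m'_k-m_k|\le K\rho^{6-k}\quad(1\le k\le3),\qquad |m_k'|\le K\rho^{4-k}\quad(k\ge4).\tag{4.5}$$

In one variable, $\|\sum_kc_k(\theta z)^k/k!\|^2=\sum_kc_k^2\rho^{2k}/k!$. Hence $a_x(z)=\mathbb E(e^{\theta\xi'z}|X=x)-1$ satisfies

$$\|a_x\|\le C\rho^2,\qquad\|a_x-\chi_{\mathbb L}(\theta\,\cdot)\|\le C(\delta\rho^3+\rho^4),\qquad\|a_x-\chi_{\mathbb G}(\theta\,\cdot)\|\le C\rho^3.$$

For $\mathbf S$ we have $A_x=\prod_{j=1}^b(1+a_x(z_j))-1$. Products over distinct sets of indices are orthogonal, so

$$\|A_x\|\le C\sqrt b\rho^2,\qquad\Big\|A_x-\sum_ja_x(z_j)\Big\|^2=\sum_{k\ge2}\binom bk\|a_x\|^{2k}\le Cb^2\rho^8.\tag{4.6}$$

Likewise $\|B\|^2\le Cb\rho^4$. For the target $\mathbf L_b$ we obtain $\|A_x-B\|\le C(b\rho^4+\delta\sqrt b\rho^3)$, and Proposition 1 gives the first bound.

For one empirical process, take $\eta=1$ and $\ell=\theta z$. Then $\|A-B-\ell\|\le C\rho^4$, so

$$d_q(\alpha_n,\mathbb L)\le Cq^{3/2}/n.\tag{4.7}$$

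The same holds for the sum $\theta\sum_i\bar f(X_i)$ with a Poisson number of terms of mean $n$. Lemma 1(a) gives the second bound.

For $\mathbf S^0$ the symbol is $a^0+A_x+a^0A_x$, where $a^0=e^{\theta z_0}-1$ has norm at most $C\rho$. Take $\ell=\theta z_0$ and the Gaussian target. The bracket in Proposition 1 is at most $C(\sqrt b\rho^3+b\rho^4)\le C\sqrt b\rho^3$, which gives the third bound. $\square$

To replace the centering at $P$ by the centering at $\mathbb P_n$, we must control the processes at functions that the analysis may have fitted to the sample.

**Lemma 3.** *Let $g_1,\dots,g_T$ depend measurably on the transcript and satisfy $\sum_tg_t(x)^2\le q$ for all $x$.*

*(a) If the analysis is run on $\mathbf S$, then $\|\sum_t\alpha_n(g_t)^2\|_{L^2}\le Cq(1+bq^2/n)$.*

*(b) If it is run on $\mathbf S^0$, then $\|\sum_tS_j(g_t)^2\|_{L^2}\le Cq^2$ for $0\le j\le b$.*

*Proof.* The kernel $k_y(x,x')=\sum_t\bar g_t(x)\bar g_t(x')$ is bounded by $4q$ and has $P$-integral zero in each variable. Let $\omega_i=1$ when the process is $\alpha_n$, and $\omega_i=\xi'_{ij}$ when it is $S_j$ with $j\ge1$. The squared norm to be bounded is

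$$n^{-2}\sum_{i_1,\dots,i_4}\mathbb E\big[\omega_{i_1}\cdots\omega_{i_4}\,k_y(X_{i_1},X_{i_2})\,k_y(X_{i_3},X_{i_4})\big].\tag{4.8}$$

Consider a term in which exactly $r$ indices occur once. There are at most $Cn^{2+r/2}$ such terms. Condition on all observations and weights other than those of these $r$ indices. This fixes measures $(h_j)$, and we take $s=0$.

Apart from the factors $\omega_i$ of the repeated indices, the term is then the integral of the two kernels against $p_{\mathbf x}^F(y)\,dP^r(\mathbf x)\,dy$, where

$$F=\prod_{k\le r}Q_{x_k}(z_{k\cdot}),\qquad Q_x(z)=\mathbb E\big(\omega\, e^{\theta\langle\eta,z\rangle}\,\big|\,X=x\big).$$

Here $\eta$ is the weight vector of one observation in the field being read.

The product of the kernels integrates to zero in each $x_k$. We may therefore subtract the same constant $c_0$ from every factor $Q_{x_k}$ without changing the integral. By Lemma 2(a), the term is at most $Cq^2\Delta^r$, where $\Delta=\sup_x\|Q_x-c_0\|$. Thus (4.8) is at most $Cq^2(1+n\Delta^2)^2$.

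In case (a), take $c_0=1$. Then (4.6) gives $\Delta\le C\sqrt b\rho^2$.

In case (b) with $j=0$, the same choice gives $\Delta\le C\rho$. For $j\ge1$, take $c_0=0$. The factor $\mathbb E(\xi'e^{\theta\xi'z_j}|X=x)$ of $Q_x$ has norm at most $C\rho$ by (4.5). The product of the other factors has bounded norm, so again $\Delta\le C\rho$. $\square$

### 4.5 Proof of Theorems 2.1 and 2.2

We may assume $\lambda\le1/16$ in Theorem 2.1 and $(b+1)q^2\le n/16$ in Theorem 2.2, since the bounds are otherwise trivial. Write $\bar\xi_j=\bar Z_j-1$, so that $\mathbb E\bar\xi_j^4\le C/n^2$.

**Step 1.** On $E_0$ we have $\tilde\alpha^*_{n,j}=S_j-\bar\xi_j\alpha_n$. By the Cauchy–Schwarz inequality and Lemma 3(a) with $g_t=1_{j_t=j}f_t$,

$$\mathbb E\sum_j\bar\xi_j^2\sum_{t:\,j_t=j}\alpha_n(f_t)^2\le C\frac{bq}n\Big(1+\frac{bq^2}n\Big)=C\Big(\frac{bq}n+\lambda^2\Big).$$

Lemma 1(b), (4.4) and Proposition 2 now prove Theorem 2.1 for centered replicates.

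**Step 2.** Condition on the sample. An Efron replicate is the empirical process of $n$ draws from $\mathbb P_n$. A centered replicate with Poisson weights is the same sum with a Poisson number of draws.

Apply both versions of (4.7), with $\mathbb P_n$ in place of $P$. These two processes are within $Cq^{3/2}/n$ of each other. By Lemma 1(a) and integration over the sample, replacing $b$ Efron replicates by Poisson ones costs at most $C\lambda$. This remains true when $\alpha_n$ is adjoined, since it is fixed by the conditioning.

This completes Theorem 2.1 and reduces Theorem 2.2 to weighted replicates.

**Step 3.** Let $E_1=E_0\cap\{\max_j|\bar\xi_j|\le1/2\}$, so that $\mathbb P(E_1^c)\le C\lambda$. On $E_1$, for centered or self-normalized replicates,

$$|\beta_j(f)-S_j(f)|\le2|\bar\xi_j|\big(|S_j(f)|+|S_0(f)|\big).\tag{4.9}$$

Lemmas 1(b) and 3(b) give $d_q((\alpha_n,\boldsymbol\beta),\mathbf S^0)\le Cq\sqrt{b/n}$. Proposition 2 then bounds the second distance of Theorem 2.2.

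For the first distance, take Poisson weights and apply Proposition 2 along the chain $\boldsymbol\alpha_{n,b}$, $\mathbf L_b$, $\mathbf S$, $\mathbf G_b$. The third follows by the triangle inequality. $\square$

### 4.6 Proof of Theorem 2.3

The idea is that a cell holding too many sample points inflates all the replicates at once. To treat arbitrary weights we use random cells and signs, as in the sketch of [10]. Steps 1 and 2 set up the statistics, and Steps 3 to 5 prove the three assertions.

Let $\lambda=bq^{3/2}/n$ in assertion 1, and $\lambda=bq^2/n$ in the other two. The distances can only decrease if we lower $q$ or ignore replicates. We may thus assume that $\lambda\to\infty$ with $\lambda\le n^{1/10}$, keeping $b\ge2$ where it is assumed. The numbers $m$ of cells chosen below satisfy $q\le m=o(n)$, and $m\to\infty$ in Steps 1 to 4.

**Step 1.** Split $\mathcal X$ into $M$ sets of equal probability. Give each set an independent uniform label $h\in\{1,\dots,m\}$ and an independent sign $\sigma$. For each $c\le m$, read $\sqrt q\,\sigma1_{h=c}$ on every replicate, and $\sqrt q\,1_{h=c}$ on the original process when it is present. This has budget $q$.

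Let $M\to\infty$ with everything else fixed. With probability tending to one, the observations fall in distinct sets. Moreover $P(\sigma1_{h=c})\to0$ and $P(h=c)\to1/m$ in probability. The readings therefore converge in total variation to

$$y_c=\zeta_c+\sum_{i:\,h_i=c}\sigma_iv_i\in\mathbb R^b,\qquad y_c^0=\zeta^0_c+O_c,\qquad O_c=\sqrt{q/n}\sum_{i\in I_0}\big(1_{h_i=c}-\tfrac1m\big).$$

Here the labels $h_i$ and signs $\sigma_i$ are i.i.d. and independent of the vectors $v_i$. There are two cases.

- For a weighting, $i$ ranges over $I_0=\{1,\dots,n\}$ and $v_i=\sqrt q\,(w_{ij})_j$.
- For independent experiments, each basis vector times $\sqrt{q/n}$ occurs $n$ times among the $v_i$, and $I_0$ consists of $n$ further indices with $v_i=0$.

It suffices to find tests that separate these two limits.

**Step 2.** Condition on the $v_i$ and put

$$a_i=|v_i|^2,\quad W=\frac1m\sum_iv_iv_i^\top,\quad\nu=\frac1m\sum_ia_i^2,\quad u=\operatorname{tr}W-\frac{bq}m,\quad\kappa=1+\frac qm.$$

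Let $R_c=|y_c|^2-\kappa(b+2)$. It decomposes as

$$R_c=u-2\kappa+\Lambda_c+Y_c,\qquad\Lambda_c=\sum_ia_i\big(1_{h_i=c}-\tfrac1m\big).$$

Given the labels, the $Y_c$ are independent centered polynomials of degree two in the signs and the noise, with variances

$$\Gamma_c=2b+4\sum_{i:\,h_i=c}a_i+2\sum_{i\ne k:\,h_i=h_k=c}\langle v_i,v_k\rangle^2.$$

Consequently

$$\mu:=\mathbb ER_c^2=(u-2\kappa)^2+2\operatorname{tr}(I+W)^2+(1-3/m)\nu.$$

Define $U=m^{-1}\sum_cR_c^2-2\kappa^2(b+2)$ and $D=\mathbb EU$. Since $\operatorname{tr}(I+W)^2\ge(\kappa b+u)^2/b$, we get

$$D\ge u^2+(1-3/m)\nu,\qquad\mu\le Cb+D.\tag{4.10}$$

The first inequality is an equality when $W=(q/m)I$.

We have $\mathbb E\Gamma_c\le\mu$. Expanding $\Gamma_c$ in the independent indicators $1_{h_i=c}$ gives

$$\operatorname{Var}\Gamma_c\le C\Big(\nu+\nu^2+\frac1m\sum_i\langle v_i,Wv_i\rangle^2\Big)\le C(\nu+\nu^2+\nu\operatorname{tr}W^2)\le C\mu^2.$$

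Thus $\mathbb E\Gamma_c^2\le C\mu^2$. Recall that $\sum_c\Lambda_c=0$, and that the indicators $1_{h_i=h_k}$, $i<k$, are pairwise independent. We split $\sum_cR_c^2$ into three parts.

- The sum $\sum_c\Lambda_c^2=\sum_{i,k}a_ia_k(1_{h_i=h_k}-1/m)$ has variance at most $2m\nu^2$.
- The sum $\sum_c(u-2\kappa+Y_c)^2$ has expected conditional variance at most $Cm\mu^2$, by hypercontractivity. Its conditional mean is a constant plus $2\sum_{i\ne k}1_{h_i=h_k}\langle v_i,v_k\rangle^2$, which has variance at most $8m\nu^2$.
- The sum $2\sum_c\Lambda_cY_c$ is conditionally centered, with conditional variance at most $4(\sum_c\Gamma_c^2)^{1/2}\sum_c\Lambda_c^2$. Its $L^1$ norm is at most $C(m^{3/2}\mu\nu)^{1/2}$.

Since $\nu\le2D$ and $\nu\le2\mu$, these bounds give

$$\mathbb E|U-D|\le C\Big(\frac\mu{\sqrt m}+\Big(\frac{\mu D}{\sqrt m}\Big)^{1/2}\Big).\tag{4.11}$$

**Step 3.** We prove assertion 1. Take $m=\lceil\lambda q\rceil$ and $a=(m-3)/n$, so that $a\to0$. For independent experiments, $D=D_0:=abq^2/m^2$.

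For a weighting, the Cauchy–Schwarz inequality gives $\nu\ge(m/n)(\operatorname{tr}W)^2$. By (4.10),

$$D\ge u^2+a\Big(u+\frac{bq}m\Big)^2\ge\frac{bD_0}{1+a}=:D_1.$$

If $b\ge2$, then $D_1\ge3D_0/2$ for large $n$.

If $b=1$, set $D_1=3D_0/2$ instead. Then (4.10) gives $D\ge D_1$ whenever $n\sum_iw_{i1}^4\ge3/2$, and this event has probability tending to one. Indeed, for Efron's bootstrap $n\sum_iw_{i1}^4$ tends to $4$ in probability. For centered replicates it equals $\mathbb E\xi^4+o_{\mathbb P}(1)$, and $\mathbb E\xi^4\ge1+(\mathbb E\xi^3)^2=2$.

In both cases $\sqrt mD_1/b\ge c\sqrt\lambda\to\infty$. By (4.10) and (4.11), $\mathbb E|U-D|=o(\max(D,D_1))$, uniformly in the $v_i$. The event $\{U>5D_1/6\}$ therefore has probability tending to $0$ for independent experiments, and to $1$ for the weighting.

**Step 4.** We prove assertion 2. Take $m=\lceil\sqrt\lambda\,q\rceil$ and define

$$\hat u=2\kappa+\frac1m\sum_cR_c,\qquad V=\sum_cy_c^0R_c=\sum_c\zeta_c^0R_c+\sum_cO_cY_c+\sum_cO_c\Lambda_c.$$

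Then $\mathbb E\hat u=u$ and $\operatorname{Var}\hat u\le\mu/m$. Since $\mathbb EO_c^4\le4$, the three sums in $V$ have variances at most $m\mu$, $Cm\mu$ and $2q\nu$. Moreover

$$\mathbb EV=\sqrt{q/n}\,(1-1/m)\sum_{i\in I_0}a_i.$$

Reject independence if

$$U>2b,\qquad\text{or}\quad\hat u<-\frac{bq}{4m},\qquad\text{or}\quad V>\frac{bq^{3/2}}{8\sqrt n}.$$

When $D\le4b$ we have $\mu\le Cb$. The variances of $\hat u$ and $V$, divided by the squares of their thresholds, are then at most $Cm/(n\lambda)$ and $Cm/(q\lambda)$. Both ratios tend to zero.

For independent experiments, $D\le b$, $u=0$ and $\mathbb EV=0$. Together with (4.11), this shows that the rejection probability tends to zero. For a weighting there are three cases.

- If $D>4b$, the first test rejects by (4.11).
- If $D\le4b$ and $u\le-bq/2m$, the second test rejects.
- Otherwise $\mathbb EV\ge bq^{3/2}/(4\sqrt n)$, and the third test rejects.

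Each holds with probability tending to one, uniformly in the $v_i$.

**Step 5.** We prove assertion 3. Take a partition into $m=\lceil3q\rceil$ equiprobable cells, and read $\sqrt q$ times each indicator on every process. For one empirical process the readings are the $y_c^0$ above, and

$$\mathbb E\sum_c(y_c^0)^3=\frac{q^{3/2}}{\sqrt n}\Big(1-\frac1m\Big)\Big(1-\frac2m\Big).$$

Given the labels, this sum has mean $\sum_cO_c^3$, and its expected conditional variance is at most $Cm$. Resampling one label changes $\sum_cO_c^3$ by at most $C\sqrt{q/n}$ in $L^2$. By the Efron–Stein inequality, the total variance is at most $Cq$.

For a bridge the mean is zero. The variance is at most $Cq$ by the Poincaré inequality, since the readings have covariance at most $2I$.

Sum the statistic over the $b$ processes. The squared difference of the means, divided by either variance, is at least $cbq^2/n\to\infty$. Chebyshev's inequality concludes. $\square$

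### 4.7 Proof of Corollaries 1 and 2

Run the analysis separately on $b$ processes, and let $\hat F$ be the empirical distribution function of the $b$ values of $S$. For independent experiments, the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\mathbb P\big(\|\hat F-F_n\|_\infty>x/\sqrt b\big)\le2e^{-2x^2}.$$

Theorem 2.1 transfers this bound to the replicates. The same inequality, applied conditionally on the sample, compares $\hat F$ with $F_n^*$. Hence

$$\mathbb P\big(\|F_n^*-F_n\|_\infty>2x/\sqrt b\big)\le4e^{-2x^2}+C(bq^{3/2}/n)^{1/2}.$$

Take $x$ large and $b=\lfloor\epsilon n/q^{3/2}\rfloor$ with $\epsilon$ small, both depending on $\eta$. If this $b$ is zero, the claim is trivial as soon as $C_\eta\ge\epsilon^{-1/2}$. The converse follows from assertion 1 of Theorem 2.3 with $b=1$, taking for $S$ the indicator of a separating event.

In Corollary 2, when the claim is true the search is an analysis of $\alpha_n$. We have $\hat p\ge1-F_n(S-)-\|F_n^*-F_n\|_\infty$ and $\mathbb P(1-F_n(S-)\le a)\le a$ for all $a\ge0$. Corollary 1 concludes. $\square$

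### 4.8 Proof of Theorem 3.1

We may assume that $bq^2/n$ is small. Let $\mathcal C$ be the set of atoms of positive probability generated by the partitions.

**Step 1.** Raking multiplies $\mu$ on $A\in\mathcal C$ by a factor $\omega_A$. This factor is a smooth function of the positive vectors $\mu[\mathcal C]$ and $\nu[\mathcal C]$ of atom masses, and it equals one when they coincide.

Write $\mu=\nu+\theta\gamma$, $\nu=P+\theta\gamma'$ and $\Theta=1+|\gamma[\mathcal C]|+|\gamma'[\mathcal C]|$. If $\theta\Theta\le c$, Taylor's formula gives fixed step functions $\ell_A$ such that

$$|\omega_A-1|\le C\theta\Theta,\qquad|\sqrt n(\omega_A-1)-\gamma(\ell_A)|\le C\theta\Theta^2.$$

Put $\phi f=f+\sum_AP(f1_A)\ell_A$. Since

$$\sqrt n\big(\mathcal R(\mu,\nu)-\nu\big)(f)=\sum_A\big[\omega_A\gamma(f1_A)+\sqrt n(\omega_A-1)\nu(f1_A)\big],$$

this quantity differs from $\gamma(\phi f)$ by at most

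$$C\theta\Theta^2\sum_A\big(|\gamma(f1_A)|+|\gamma'(f1_A)|+|P(f1_A)|\big).\tag{4.12}$$

Differentiating each raking step at $P$ shows that $\mathbb G(\phi f)=\mathbb G^{(N)}(f)$.

**Step 2.** The functions $\phi f_t$ have budget at most $Cq$. Apply Section 4.4 with this budget. The field $\mathbf S^0\circ\phi$ is then within $Cq\sqrt{b/n}$ of $b+1$ independent raked bridges.

Use (4.12) with $(\gamma,\gamma')=(\alpha_n,0)$ for $j=0$, and with $(\gamma,\gamma')=(\alpha^*_{n,j},\alpha_n)$ for $j\ge1$. Call $\Theta_j$ the corresponding values of $\Theta$. The weights are bounded, so $\mathbb E(1_{E_1}\Theta_j^8)\le C$. Hence the event $E=E_1\cap\{\max_j\theta\Theta_j\le c\}$ satisfies $\mathbb P(E^c)\le Cbq^{3/2}/n$.

On $E$, the inequalities (4.9) and (4.12) bound the difference between the raked field and $\mathbf S^0\circ\phi$. Apply the Cauchy–Schwarz inequality, then Lemma 3(b) to the functions $1_{j_t=j}f_t1_A$ and $1_{j_t=j}\phi f_t$. The expected sum of squared differences on $E$ is at most $Cbq^2/n$. Lemma 1(b) completes the proof. $\square$
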